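# ON PROPER EFFICIENCY AND THE TOPOLOGY OF THE EFFICIENT FRONTIER FOR DIFFERENTIABLE CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topological characterization of proper efficiency is given for a convex vector optimization problem with finite-dimensional objective space and closed upper image, when the objective is Gâteaux differentiable and the efficient solutions are interior to the feasible set. Deleting an improperly efficient value from the efficient frontier leaves a contractible set. Deleting a properly efficient value leaves a set with the homotopy type of the $(r-1)$-sphere, where $r$ is the rank of the derivative. Under the same assumptions, we derive a maximum principle and a converse of Isermann's result: the frontier is closed and every efficient solution is properly efficient if and only if the frontier is homeomorphic to a Euclidean space. In particular, a compact frontier with more than one point contains an improperly efficient value. For unconstrained differentiable problems, we also determine exactly when the closedness assumption of Lee and Lee holds. Examples show the role of the assumptions.

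2020 *Mathematics Subject Classification.* 90C29, 90C25, 52A20.

*Key words and phrases.* convex vector optimization problem, properly efficient solution, efficient frontier, homotopy type, maximum principle.

## 1. Introduction

An efficient solution of a convex vector optimization problem is properly efficient when it minimizes a weighted sum of the objectives with strictly positive weights. For the componentwise order, this means that its trade-offs are bounded ([7]). Isermann ([12]) proved that a linear problem has no other efficient solutions, and it is important to know how far this property extends. For linear fractional problems, see Choo ([3]) and Huong and Yen ([11]).

Lee and Lee ([14, Proposition 4.1]) showed that an efficient solution $a$ of an abstract convex problem is properly efficient if a certain cone $M(a)$, built from epigraphs of conjugate functions, is closed. They illustrated this with the objective $(x,x^2)$, whose efficient set is a half-line. In that example, closedness and proper efficiency both fail at just one solution, the endpoint. This suggests two questions. *Does the shape of the efficient frontier alone decide which solutions of a differentiable problem are improper? And when can the closedness assumption hold at every efficient solution of such a problem, so that it yields the full conclusion of Isermann?*

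On the other hand, the shape of the frontier has been studied for a long time. Peleg ([16]) and Luc ([15]) proved contractibility theorems, and Ward ([19]) related the boundary of the efficient set to subproblems. The following two results are the closest to ours. Gebken, Peitz and Dellnitz ([6]) considered smooth, possibly nonconvex, objectives with invertible weighted Hessians, and showed that a point on the edge of the Pareto critical set has a multiplier with a vanishing component. Hamada et al. ([8]) and Hamada and Ichiki ([9]) showed that the frontier of $p$ smooth strongly convex objectives is a topological simplex if the Jacobian has rank $p-1$ at all efficient solutions.

Our purpose is to answer the two questions without second derivatives, strict convexity or rank conditions. Suppose that the objective space is finite-dimensional, the upper image is closed, the objective is Gâteaux differentiable, and efficient solutions exist and are interior to the feasible set. We show that every homeomorphism between the frontiers of two such problems preserves proper efficiency. We also show that a closed frontier is a $C^1$ manifold exactly off the closure of its improper values, and that it is homeomorphic to a Euclidean space if it has no such values. Finally, for an unconstrained differentiable problem with an efficient solution, $M(a)$ is closed at all efficient solutions if and only if every point of the space is efficient.

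Section 2 contains notation and auxiliary results. In Section 3, we compute the homotopy type of the frontier with one point deleted. In Section 4, we prove the maximum principle and the converse of Isermann's result. Section 5 treats the closedness assumption. Section 6 gives examples and states one case which we leave open.

## 2. Preliminaries

Let $X$ be a reflexive Banach space, $Z$ a Banach space and $T\subset Z$ a closed convex cone. Let $K\subset\mathbb R^p$ be a closed convex pointed cone with nonempty interior, and write $y\le z$ if $z-y\in K$. We put
$$K^+=\{\theta\in\mathbb R^p:\langle\theta,k\rangle\ge0\ \ \forall k\in K\},\qquad K^{+i}=\operatorname{int}K^+ .$$
For each $\theta\in K^{+i}$ there is $c>0$ such that $\langle\theta,k\rangle\ge c\|k\|$ on $K$. Fix $e\in\operatorname{int}K$ and let $\Delta=\{\theta\in K^+:\langle\theta,e\rangle=1\}$. This set is compact and convex, with relative interior $\operatorname{ri}\Delta=\Delta\cap K^{+i}$. For $A\subset\mathbb R^p$, we put $\operatorname{Min}A=\{y\in A:A\cap(y-K)=\{y\}\}$. Manifolds are understood to have no boundary, and $\mathbb S^{m}$ is the $m$-sphere, with $\mathbb S^{-1}=\emptyset$.

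We consider the problem
$$\textbf{(ACVP)}\qquad\text{Minimize}\quad f(x)\qquad\text{subject to}\quad g(x)\in-T,$$
where $f:X\to\mathbb R^p$ is continuous and $K$-convex, and $g:X\to Z$ is continuous and $T$-convex. Thus $\theta f:=\langle\theta,f(\cdot)\rangle$ is convex for $\theta\in K^+$. Let $S$ be the feasible set. The *upper image* and the *efficient frontier* are
$$P=f(S)+K,\qquad E=\operatorname{Min}P=\operatorname{Min}f(S).$$
The set $P$ is convex. The set of efficient solutions is $Eff=S\cap f^{-1}(E)$. For $y\in E$, let
$$N(y)=\{\theta\in K^+:\langle\theta,y\rangle\le\langle\theta,z\rangle\ \ \forall z\in P\}.$$
The graph of $N$ is closed in $E\times\mathbb R^p$. We call $y$ *proper* if $N(y)\cap K^{+i}\ne\emptyset$, and *improper* otherwise. By [14, Proposition 2.2], the set $PrEff$ of properly efficient solutions consists of those $a\in Eff$ for which $f(a)$ is proper.

We will use two assumptions.

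**(H1)** $P$ is closed and $Eff\neq\emptyset$.

**(H2)** Every $a\in Eff$ lies in $\operatorname{int}S$, and $f$ is Gâteaux differentiable at $a$.

By weak compactness, (H1) holds if $S\ne\emptyset$ and all the sets $\{x\in S:f(x)\le z\}$ are bounded. Assumption (H2) holds for every unconstrained differentiable problem.

Under (H2), an efficient solution $a$ minimizes $\theta f$ on $S$, where $\theta\in K^+$, if and only if $(\theta f)'(a)=0$. Hence
$$N(y)=K^+\cap V(y)^\perp,\qquad\text{where } y=f(a),\quad V(y)=f'(a)X. \tag{2.1}$$
If $y$ is proper, then $N(y)$ spans $V(y)^\perp$, so $V(y)$ does not depend on the choice of $a$.

The next lemma contains forms of the classical density and contractibility theorems ([1], [15], [16]). We prove it because we need the mapping $\rho$ itself. For $K=\mathbb R^p_+$, this mapping is the Nash bargaining solution.

**Lemma 2.1.** *Let $A\subset\mathbb R^p$ be closed and convex with $\operatorname{Min}A\ne\emptyset$.*

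(i) *Every set $A\cap(z-K)$ is compact, and it meets $\operatorname{Min}A$ if it is nonempty.*

(ii) *There is a continuous mapping $\rho:A\times(0,\infty)\to\operatorname{Min}A$ such that $\rho(z,t)\le z+te$ and $\rho(z,t)$ minimizes some $\theta\in K^{+i}$ on $A$. If we put $\rho(y,0)=y$, then $\rho$ is continuous on $\operatorname{Min}A\times[0,\infty)$.*

(iii) *$\operatorname{Min}A$ is contractible.*

*Proof.* (i) If $A\cap(z-K)$ were unbounded, $A$ would have a recession direction in $-K\setminus\{0\}$, and $\operatorname{Min}A$ would be empty. A minimizer of any $\theta\in K^{+i}$ on $A\cap(z-K)$ belongs to $\operatorname{Min}A$.

(ii) Let $b(w)=\int_{K^+}\exp(-\langle\theta,w\rangle)\,d\theta$ for $w\in\operatorname{int}K$, and $b=+\infty$ elsewhere. On $\operatorname{int}K$ this function is smooth and strictly convex, and it tends to $+\infty$ at boundary points ([5, Section I.3]). So $b$ is lower semicontinuous. Differentiation under the integral gives $-\nabla b(w)\in K^{+i}$.

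By (i), the function $y\mapsto b(z+te-y)$ has a unique minimizer $\rho(z,t)$ on $A$. By the first-order condition, this point minimizes $\theta=-\nabla b(z+te-\rho(z,t))$ on $A$. Hence it belongs to $\operatorname{Min}A$.

Let $(z_n,t_n)\to(z,t)$. By (i), the points $\rho(z_n,t_n)$ form a bounded sequence. Let $y$ be the limit of a subsequence. If $t>0$, then along that subsequence
$$b(z+te-y)\le\liminf b\big(z_n+t_ne-\rho(z_n,t_n)\big)\le\lim b\big(z_n+t_ne-\rho(z,t)\big)=b\big(z+te-\rho(z,t)\big),$$
so $y=\rho(z,t)$. If $t=0$ and $z\in\operatorname{Min}A$, then $y\in A\cap(z-K)=\{z\}$.

(iii) By (ii), the identity of $\operatorname{Min}A$ is homotopic to $\rho(\cdot,1)$, which factors through the convex set $A$. □

**Proposition 2.1.** *Let $A\subset\mathbb R^p$ be closed and convex. If $\operatorname{Min}A$ is locally compact, then it is closed.*

*Proof.* We use induction on $\dim A$, the case of dimension zero being clear. Put $G=\operatorname{Min}A$. By local compactness, $\Gamma=(\operatorname{cl}G)\setminus G$ is closed. Suppose that it contains a point $w$. Minimizing an element of $K^{+i}$ on the compact set $\Gamma\cap(w-K)$, we obtain $u$ such that $\Gamma\cap(u-K)=\{u\}$.

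For $t\ge0$, let $Q_t=A\cap(u+te-K)$. By Lemma 2.1, $G\cap Q_t=\operatorname{Min}Q_t$ is nonempty and connected. For $t>0$ its closure contains $u$. Therefore
$$\bigcap_{t>0}\operatorname{cl}(G\cap Q_t)=(G\cap Q_0)\cup\{u\}.$$
This set is connected, being a nested intersection of compact connected sets. Hence $\operatorname{Min}Q_0=G\cap Q_0$ is not closed. Since it is locally compact, the induction hypothesis gives $\dim Q_0=\dim A$.

Take $q\in\operatorname{ri}Q_0$ with $q\ne u$. If $y\in A$ is near $u$, then $y\neq q$ and $q+u-y\in Q_0\subset u-K$, so $q\le y$. Thus no point near $u$ belongs to $G$, which contradicts $u\in\operatorname{cl}G$. □

**Lemma 2.2.** *Let $S=X$, let $f$ be Gâteaux differentiable, and let $a\in Eff$ and $F=f^{-1}(f(a))$.*

(i) *$F$ is closed and convex, $F\subset a+\ker f'(a)$, and $f'=f'(a)$ on $F$.*

(ii) *If $X=\mathbb R^n$, then $f$ is $C^1$. If moreover $F$ is bounded, then all the sets $\{x:f(x)\le z\}$ are bounded, and so* (H1) *holds.*

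*Proof.* (i) Since $a$ is efficient, $F=\{x:f(x)\le f(a)\}$, which is closed and convex. If $x\in F$, then $f$ is constant on $[a,x]$, so $f'(a)(x-a)=0$. Thus, for $\theta\in K^+$, the tangent minorant of $\theta f$ at $a$ is exact at $x$. This gives $(\theta f)'(x)=(\theta f)'(a)$, and $K^+$ spans $\mathbb R^p$.

(ii) Differentiable convex functions on $\mathbb R^n$ are $C^1$ ([17, Theorem 25.5]). If $\{x:f(x)\le z\}$ contains a half-line with direction $d$, then every $\theta f$, $\theta\in K^+$, is nonincreasing in the direction $d$ ([17, Theorem 8.6]). So $F$ is unbounded. □

## 3. Topological conditions for proper efficiency

Our first theorem needs neither differentiability nor a constraint qualification. The second half of its proof is a convex version of Dowker's duality for relations ([4]).

**Theorem 3.1.** *Assume* (H1), *and let $y\in E$. Then $E\setminus\{y\}$ is homotopy equivalent to $\Delta\setminus N(y)$.*

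*Proof.* We show that both sets are homotopy equivalent to $D=P\setminus(y+K)$. Notice that $E\cap D=E\setminus\{y\}$.

For $z\in D$, let $\tau(z)=\operatorname{dist}(z,y+K)/(2\|e\|)>0$. Then $z+\tau(z)e\notin y+K$, so the convex set
$$Q(z)=P\cap(z+\tau(z)e-K)$$
is contained in $D$. Take $\rho$ from Lemma 2.1 with $A=P$. The set $Q(z)$ contains $z$ and all $\rho(z,t)$ with $0<t\le\tau(z)$. Hence $R(z)=\rho(z,\tau(z))$ maps $D$ continuously into $E\setminus\{y\}$. The segments $[z,R(z)]$ give a homotopy from the identity to $R$ in $D$. The mapping $(z,s)\mapsto\rho(z,s\tau(z))$, $0\le s\le1$, gives such a homotopy in $E\setminus\{y\}$. So the inclusion $E\setminus\{y\}\subset D$ is a homotopy equivalence.

Now let $\Omega=\Delta\setminus N(y)$, and consider the relation
$$\langle\theta,z-y\rangle<0,\qquad z\in P,\ \theta\in\Delta .$$
By the bipolar theorem, $z$ is related to some $\theta$ exactly when $z\in D$. By the definition of $N(y)$, $\theta$ is related to some $z$ exactly when $\theta\in\Omega$. The relation is open, and it is convex in each variable. So partitions of unity give continuous mappings $\alpha:D\to\Omega$ and $\beta:\Omega\to D$ such that
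$$\langle\alpha(z),z-y\rangle<0,\qquad\langle\theta,\beta(\theta)-y\rangle<0 .$$
Both $z$ and $\beta(\alpha(z))$ are related to $\alpha(z)$, so the segment between them lies in $D$. Both $\theta$ and $\alpha(\beta(\theta))$ are related to $\beta(\theta)$, so the segment between them lies in $\Omega$. Thus $\alpha$ and $\beta$ are homotopy inverses. □

**Theorem 3.2.** *Assume* (H1) *and* (H2). *Let $a\in Eff$, $y=f(a)$ and $r=\operatorname{rank}f'(a)$. Then the following are equivalent:*

(i) $a\in PrEff$.

(ii) *$E\setminus\{y\}$ is homotopy equivalent to $\mathbb S^{r-1}$.*

(iii) *$E\setminus\{y\}$ is not contractible.*

*Proof.* (i) ⇒ (ii). By (2.1), $\Delta\setminus N(y)=\Delta\setminus H$, where $H=V(y)^\perp\cap\operatorname{aff}\Delta$. The affine subspace $H$ contains a point $\theta_0\in\operatorname{ri}\Delta$ and has codimension $r$ in $\operatorname{aff}\Delta$. Let $B\subset\Delta$ be a closed ball of $\operatorname{aff}\Delta$ centered at $\theta_0$. Moving radially toward $\theta_0$ gives a deformation retraction of $\Delta\setminus H$ onto $B\setminus H$. The latter set is homotopy equivalent to $\mathbb S^{r-1}$, and Theorem 3.1 applies.

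(ii) ⇒ (iii). No sphere, including the empty one, is contractible.

(iii) ⇒ (i). If $y$ is improper, then $\operatorname{ri}\Delta\subset\Delta\setminus N(y)\subset\Delta$. So $\Delta\setminus N(y)$ is star-shaped about any point of $\operatorname{ri}\Delta$. By Theorem 3.1, $E\setminus\{y\}$ is contractible. □

**Corollary 3.1.** *Consider two problems satisfying* (H1) *and* (H2), *possibly with different spaces and ordering cones. Every homeomorphism between their efficient frontiers maps proper values to proper values and improper values to improper values. At proper values, it preserves the rank of the derivative.*

*Proof.* By Theorem 3.2, these data are determined by the homotopy type of $E\setminus\{y\}$. □

## 4. Converse of Isermann's result

**Lemma 4.1.** *Assume* (H1) *and* (H2). *If $y\in E$ is proper and $v\in V(y)$, then there are $y_t\in E$ such that $y_t=y+tv+o(t)$ as $t\downarrow0$.*

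*Proof.* Write $y=f(a)$ and $v=f'(a)d$ with $a\in Eff$. For small $t>0$ we have $a+td\in S$. By Lemma 2.1(i), there is $k_t\in K$ such that $y_t=f(a+td)-k_t\in E$. Take $\theta\in N(y)\cap K^{+i}$. Since $\langle\theta,v\rangle=0$,
$$0\le\langle\theta,y_t-y\rangle=o(t)-\langle\theta,k_t\rangle .$$
Hence $k_t=o(t)$. □

For a nonempty compact convex set $C\subset K^+$, put
$$\psi_C(w)=\min_{\theta\in C}\langle\theta,w\rangle .$$
These concave functions satisfy a maximum principle on the frontier.

**Theorem 4.1.** *Assume* (H1) *and* (H2), *and let $z\in P$. If the restriction of $\psi_C(\cdot-z)$ to $E$ has a local maximum at a proper value $y$, then $\psi_C(y-z)\le0$.*

*Proof.* Let $C_0$ be the compact convex set of those $\theta\in C$ which attain the minimum $\psi_C(y-z)$. Suppose that $C_0\cap V(y)^\perp=\emptyset$. By strict separation, there is $v\in V(y)$ such that $\min_{\theta\in C_0}\langle\theta,v\rangle>0$. This number is the directional derivative of $\psi_C$ at $y-z$ in the direction $v$. Since $\psi_C$ is Lipschitz, the points $y_t$ of Lemma 4.1 satisfy $\psi_C(y_t-z)>\psi_C(y-z)$ for small $t>0$, which is a contradiction.

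So there is $\theta\in C_0\cap V(y)^\perp$. By (2.1), $\theta\in N(y)$, and hence $\psi_C(y-z)=\langle\theta,y-z\rangle\le0$. □

**Corollary 4.1.** *Assume* (H1) *and* (H2). *If $\theta\in K^+$ and $\theta f$ is not constant on $Eff$, then no maximizer of $\theta f$ on $Eff$ is properly efficient. In particular, if $E$ is compact and has more than one point, then $Eff\ne PrEff$.*

*Proof.* Apply Theorem 4.1 with $C=\{\theta\}$ and a point $z\in E$ at which $\theta$ is not maximal. For the last assertion, notice that $K^+$ separates the points of $\mathbb R^p$. □

The main step toward the converse is the following local theorem. It shows that local compactness and proper efficiency force the rank of $f'$ to be locally constant along the frontier.

**Theorem 4.2.** *Assume* (H1) *and* (H2), *and let $y_0\in E$. Then the following are equivalent:*

(i) *Some open neighborhood of $y_0$ in $E$ is a topological manifold.*

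(ii) *Some neighborhood of $y_0$ in $E$ is compact and consists of proper values.*

(iii) *Some open neighborhood of $y_0$ in $E$ consists of proper values and is a $C^1$ submanifold of $\mathbb R^p$ whose tangent space at each point $y$ is $V(y)$.*

*Proof.* Clearly (iii) implies (i).

(i) ⇒ (ii). Let $y$ have an open neighborhood in $E$ homeomorphic to $\mathbb R^m$. By excision, $H_m(E,E\setminus\{y\})\ne0$. Since $E$ is contractible, $E\setminus\{y\}$ is not. So $y$ is proper by Theorem 3.2. Moreover, manifolds are locally compact.

(ii) ⇒ (iii). Put $V_0=V(y_0)$ and
$$E_\delta=\{y\in E:\|y-y_0\|\le\delta\},\qquad\Sigma_\delta=\{y\in E:\|y-y_0\|=\delta\}.$$
We consider only $\delta>0$ so small that $E_\delta$ is compact and consists of proper values.

*Step 1. Let $C\subset K^+$ be nonempty, compact and convex. If $\psi_C(y-y_0)<0$ on $\Sigma_\delta$ for some $\delta$, then $N(y)\cap C\ne\emptyset$ for all $y\in E$ near $y_0$.*

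By compactness, there is $\gamma\in(0,\delta)$ such that $\psi_C(y-z)<0$ for all $y\in\Sigma_\delta$ and all $z$ in
$$P_\gamma=\{z\in P:\|z-y_0\|\le\gamma\}.$$
For such $z$, a positive maximum of $\psi_C(\cdot-z)$ on $E_\delta$ would be attained outside $\Sigma_\delta$, contrary to Theorem 4.1. Hence
$$\max_{z\in P_\gamma}\ \min_{\theta\in C}\ \langle\theta,y-z\rangle\le0\qquad\forall y\in E_\delta .$$
By the minimax theorem, for each $y\in E_\delta$ there is $\theta\in C$ such that $\langle\theta,y\rangle\le\langle\theta,z\rangle$ for all $z\in P_\gamma$. If $\|y-y_0\|<\gamma$, then $y$ is a local minimizer of $\theta$ on the convex set $P$. So $\theta\in N(y)$.

*Step 2. We have*
$$\operatorname{dist}(y-y_0,V_0)=o(\|y-y_0\|)\qquad\text{as }y\to y_0\text{ in }E. \tag{4.1}$$

Fix $\delta$. For $y\in\Sigma_\delta$ we have $y-y_0\notin K$, so $\langle\theta,y-y_0\rangle<0$ for some $\theta\in K^{+i}$. By compactness, finitely many such $\theta$ suffice for all of $\Sigma_\delta$. Thus Step 1 applies to some polytope $C\subset K^{+i}$.

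Let $y_n\to y_0$ in $E\setminus\{y_0\}$, with $(y_n-y_0)/\|y_n-y_0\|\to d$. For large $n$, choose $\theta_n\in N(y_n)\cap C$. We may assume that $\theta_n\to\theta\in N(y_0)\cap K^{+i}$. From $\langle\theta_n,y_n-y_0\rangle\le0$ we get $\langle\theta,d\rangle\le0$. But $\langle\eta,d\rangle\ge0$ for all $\eta\in N(y_0)$, and by (2.1), $N(y_0)$ is a neighborhood of $\theta$ in $V_0^\perp$. So the linear function $\langle\cdot,d\rangle$ vanishes on $V_0^\perp$, that is, $d\in V_0$. This proves (4.1).

*Step 3. As $y,y'\to y_0$ in $E$,*
$$\operatorname{dist}(y-y',V_0)=o(\|y-y'\|)\qquad\text{and}\qquad V(y)\to V_0, \tag{4.2}$$
*where convergence of subspaces means convergence of the orthogonal projections.*

Let $\theta_0\in N(y_0)\cap K^{+i}$, and let $C\subset K^{+i}$ be the closed ball with center $\theta_0$ and small radius $\epsilon>0$. Then $\psi_C(w)=\langle\theta_0,w\rangle-\epsilon\|w\|$. By (4.1), $\psi_C(y-y_0)<0$ on $\Sigma_\delta$ for small $\delta$. Since $\epsilon$ is arbitrarily small, Step 1 gives
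$$\operatorname{dist}(\theta_0,N(y))\to0\qquad\text{as }y\to y_0\text{ in }E. \tag{4.3}$$
By the definition of $N(y)$,
$$\langle\theta_0,y-y'\rangle\le\operatorname{dist}(\theta_0,N(y))\,\|y-y'\|,$$
and the same holds with $y$ and $y'$ interchanged. The vectors $\theta_0$ span $V_0^\perp$, so the first assertion of (4.2) follows.

For the second, by compactness of the Grassmannians, it suffices to show that $L=V_0^\perp$ whenever $y_n\to y_0$ and $V(y_n)^\perp\to L$. By (4.3), $V_0^\perp\subset L$. In particular, $L\cap K^{+i}$ is a nonempty open subset of $L$. Each of its elements is a limit of elements of $V(y_n)^\perp\cap K^{+i}\subset N(y_n)$, and so it belongs to $N(y_0)\subset V_0^\perp$. Hence $L\subset V_0^\perp$.

*Step 4. Near $y_0$, the frontier is a $C^1$ graph.*

Let $\pi$ be the orthogonal projection onto $V_0$. By (4.2), we can choose $\delta$ such that, for all $y,y'\in E_\delta$,
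$$\|\pi(y-y')\|\ge\tfrac12\|y-y'\|,$$
and $\pi$ maps $V(y)$ bijectively onto $V_0$. Let $u\in V_0$ satisfy $\|u-\pi y_0\|<\delta/4$, and let $y$ minimize $\|\pi y-u\|$ on $E_\delta$. This function exceeds $\delta/4$ on $\Sigma_\delta$, so $y\notin\Sigma_\delta$. If $\pi y\ne u$, take $v\in V(y)$ with $\pi v=u-\pi y$. Lemma 4.1 then gives points of $E_\delta$ with a smaller value. Hence $\pi y=u$.

Thus a neighborhood of $y_0$ in $E$ is the graph of a Lipschitz mapping from an open ball of $V_0$ into $V_0^\perp$. Condition (ii) holds at all nearby points $y\in E$, so (4.1) and (4.2) hold at those points too. By (4.1), the mapping is differentiable at $\pi y$, and its derivative has the graph $V(y)$. By (4.2), the derivative is continuous. □

For an unconstrained linear problem, $f'$ is constant and a nonempty frontier is an affine subspace. The next theorem shows that, when the frontier is closed, Isermann's conclusion forces the same rank behavior and the same topological type.

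**Theorem 4.3.** *Assume* (H1) *and* (H2). *Then the following are equivalent:*

(i) *$E$ is closed and $Eff=PrEff$.*

(ii) *$E$ is a topological manifold.*

(iii) *$f'$ has a constant rank $r$ on $Eff$, and $E$ is a closed subset of $\mathbb R^p$ and a $C^1$ submanifold homeomorphic to $\mathbb R^r$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 4.2 and Proposition 2.1.

Assume (i). Since $E$ is connected, Theorem 4.2 shows that it is a $C^1$ submanifold of some dimension $r$, and that $\operatorname{rank}f'=r$ on $Eff$. It remains to find its topological type. We may assume that $r\ge1$.

Fix $y_0\in E$ and $\theta_0\in N(y_0)\cap K^{+i}$. Let $\Pi$ be the metric projection onto $K^+$, and put
$$h(y)=\tfrac12\|\Pi(y-y_0+\theta_0)\|^2 .$$
By Moreau's decomposition, $h$ is $C^1$, its gradient at $y$ is $\theta=\Pi(y-y_0+\theta_0)\in K^+$, and
$$y-y_0=\theta-\theta_0-k,\qquad k\in K,\quad\langle\theta,k\rangle=0. \tag{4.4}$$
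By (4.4), every sublevel set of $h$ lies in some set $z-K$. So the sublevel sets of $h|_E$ are compact. If $y$ is a critical point of $h|_E$, then $\theta\in K^+\cap V(y)^\perp=N(y)$. Therefore
$$0\ge\langle\theta-\theta_0,y-y_0\rangle=\|\theta-\theta_0\|^2+\langle\theta_0,k\rangle .$$
This gives $\theta=\theta_0$, $k=0$ and $y=y_0$. Hence $y_0$ is the only critical point of $h|_E$, and it is the minimizer.

We finish with a standard flow argument. Give $E$ a compatible $C^\infty$ structure ([10, Chapter 2]). By a partition of unity, there is a smooth vector field $\xi$ on $E\setminus\{y_0\}$ with $dh(\xi)<0$. Let $U$ be a relatively compact open neighborhood of $y_0$ homeomorphic to $\mathbb R^r$. Choose $c_0>h(y_0)$ such that $E\cap\{h\le c_0\}\subset U$.

Given $c_1>c_0$, multiply $\xi$ by a nonnegative smooth function which has compact support in $E\setminus\{y_0\}$ and equals $1$ on $E\cap\{c_0\le h\le c_1\}$. The resulting flow carries $E\cap\{h\le c_1\}$ into $U$ in finite time. So every compact subset of $E$ lies in a relatively compact open set homeomorphic to $\mathbb R^r$. Thus $E$ is the union of an increasing sequence of open $r$-cells. By Brown's theorem ([2]), such a union is homeomorphic to $\mathbb R^r$. □

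For a compact efficient set, we can also bound the size of the improper part from below.

**Corollary 4.2.** *Let $S=X=\mathbb R^n$, let $f$ be differentiable, and let $Eff$ be nonempty and compact. Suppose that $r=\max_{a\in Eff}\operatorname{rank}f'(a)\ge1$, and let $J$ be the closure of the set of improper values. Then $J\neq\emptyset$, and its reduced Čech cohomology in degree $r-1$, with coefficients in $\mathbb Z_2$, is nonzero. In particular, the covering dimension of $J$ is at least $r-1$.*

*Proof.* By Lemma 2.2, (H1) holds, and $f'|_{Eff}$ is continuous and constant on the fibers of $f$. Since $Eff$ is compact, $f'$ induces a continuous mapping on $E$. The set $G\subset E$ on which its rank is $r$ is nonempty and open, and $V(y)$ is continuous on $G$. So the condition $V(y)^\perp\cap K^{+i}\neq\emptyset$, which describes the proper values, is open in $G$. Proper values are dense by Lemma 2.1(ii). Hence $G\setminus J\ne\emptyset$.

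By Theorem 4.2, $E\setminus J$ has an open component which is an $r$-manifold. In particular, $E$ has more than one point, and $J\ne\emptyset$ by Corollary 4.1. With coefficients in $\mathbb Z_2$, we have
$$\check H^r(E,J)\cong H^r_c(E\setminus J)\ne0$$
([18, Chapter 6]). Since $E$ is contractible, the exact sequence of the pair $(E,J)$ gives the assertion. □

## 5. The closedness assumption

In this section, $g=0$, so that $S=X$, and $f$ is Gâteaux differentiable on $X$. We do not assume (H1). The cone of Lee and Lee is then
$$M(a)=\bigcup_{\mu\in K^+}\big[\operatorname{epi}(\mu f)^*+(0,(\mu f)(a))\big]\subset X^*\times\mathbb R,$$
where $(\mu f)^*$ is the conjugate function of $\mu f$. Let $a\in Eff$ and $F=f^{-1}(f(a))$. We use two known facts. First, if $M(a)$ is weak* closed, then $a\in PrEff$ ([14, Proposition 4.1]). Second, the generalized Farkas lemma ([13]; [14, Lemma 2.1]), applied to the system $f(x)\le f(a)$, describes the weak* closure:
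$$\operatorname{cl}M(a)=\{(u,\alpha):u(x)\le\alpha\ \ \forall x\in F\}. \tag{5.1}$$

**Theorem 5.1.** *Let $g=0$, let $f$ be Gâteaux differentiable, and let $a\in Eff$. Then the following are equivalent:*

(i) *$M(a)$ is weak\* closed.*

(ii) *$a\in PrEff$ and $F=a+\ker f'(a)$.*

(iii) $F\subset\operatorname{int}Eff$.

*Proof.* Put $\Lambda=f'(a)$. By Lemma 2.2, $F\subset a+\ker\Lambda$ and $f'=\Lambda$ on $F$.

(i) ⇒ (ii). We know that $a\in PrEff$. Suppose that there is $b\in(a+\ker\Lambda)\setminus F$. By reflexivity, $b$ has a nearest point $x$ in $F$. Separating $F$ from the open ball with center $b$ and radius $\|b-x\|$, we obtain $u\in X^*$ such that
$$\sup_Fu=u(x)<u(b).$$
By (5.1) and (i), $(u,u(x))\in M(a)$. Since $f(x)=f(a)$, there is $\mu\in K^+$ with $(\mu f)^*(u)+(\mu f)(x)\le u(x)$. Thus $u\in\partial(\mu f)(x)=\{\mu\Lambda\}$. Hence $u(b-x)=0$, which is a contradiction.

(ii) ⇒ (i). Let $(u,\alpha)\in\operatorname{cl}M(a)$. By (5.1), $u$ vanishes on $\ker\Lambda$ and $u(a)\le\alpha$. So $u=\eta\Lambda$ for some $\eta\in\mathbb R^p$. Take $\theta\in K^{+i}$ with $\theta\Lambda=0$. For large $t$, the vector $\mu=\eta+t\theta$ belongs to $K^+$, and $u=(\mu f)'(a)$. Hence $(\mu f)^*(u)+(\mu f)(a)=u(a)\le\alpha$, that is, $(u,\alpha)\in M(a)$.

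(ii) ⇒ (iii). A continuous convex function which is constant on a line is constant on every parallel line. So $f$ factors through the finite-dimensional space $X/\ker\Lambda$. Passing to this quotient, we may assume that $f$ is $C^1$, $\Lambda$ is injective and $F=\{a\}$. The subspace $(f'(x)X)^\perp$ then depends continuously on $x$ near $a$. It meets the open set $K^{+i}$ at $x=a$, and hence for all $x$ near $a$. All these points are efficient.

(iii) ⇒ (ii). Let $x\in F$, and let $d$ satisfy $\Lambda d\in K$ and be so small that $x+d\in Eff$. By convexity, $f(x+d)\ge f(x)+\Lambda d\ge f(x)$. Efficiency gives $f(x+d)=f(x)$ and $\Lambda d=0$. Consequently, $F$ is open and closed in $a+\ker\Lambda$, so the two sets are equal. Moreover, $\Lambda X\cap K=\{0\}$. By separation, $(\Lambda X)^\perp$ meets $K^{+i}$, and so $a\in PrEff$. □

**Theorem 5.2.** *Let $g=0$, let $f$ be Gâteaux differentiable, and let $Eff\ne\emptyset$. Then $M(a)$ is weak\* closed for every $a\in Eff$ if and only if $Eff=X$.*

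*Proof.* If $Eff=X$, then condition (iii) of Theorem 5.1 holds at every point.

Conversely, suppose that all the cones are closed. By Theorem 5.1, $Eff$ is open. Fix $a\in Eff$. Passing to $X/\ker f'(a)$ as above, we may assume that $X$ is finite-dimensional and $F=\{a\}$. By Lemma 2.2, (H1) holds, and preimages of compact sets under $f$ are compact. So $f$ is a closed mapping. Since $Eff=f^{-1}(E)$, the set
$$E=f(X)\setminus f(X\setminus Eff)$$
is a difference of closed sets, and hence it is locally compact. By Proposition 2.1, $E$ is closed. Thus $Eff$ is nonempty, open and closed, so $Eff=X$. □

## 6. Examples

In all the examples, $K$ is the nonnegative orthant.

**Example 6.1.** Let $f(x)=(x,x^2)$, as in [14, Example 5.1]. Omitting the constraint $x\le0$ used there changes neither $P$ nor $Eff=(-\infty,0]$. The frontier is half of a parabola. Deleting its endpoint leaves a contractible set, while deleting any other point disconnects it. So Theorem 3.2 gives $PrEff=(-\infty,0)$. By Theorem 5.1, $M(a)$ is closed at an efficient solution $a$ exactly when $a<0$. Neither conclusion requires the computation of a conjugate function.

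**Example 6.2.** Let $f_1,\dots,f_p$ be differentiable strictly convex functions on $S=\mathbb R^n$, each having a minimizer, but with no common minimizer. Then $Eff$ is the set of minimizers of the functions $\theta f$, $\theta\in\Delta$, and it is compact. No $f_i$ is constant on $Eff$. By Corollary 4.1, every efficient solution which attains a nadir value $\max_{Eff}f_i$ is improperly efficient. So Isermann's conclusion fails for every problem of this class.

If $f_i(x)=\|x-a_i\|^2$ for affinely independent points $a_1,\dots,a_{r+1}$, then $Eff$ is their convex hull, and $f'$ has rank $r$ on it. The improper values form a topological $(r-1)$-sphere. Thus the bound in Corollary 4.2 is attained.

**Example 6.3.** A proper value need not be a manifold point. Consider the following objective on $S=\mathbb R^3$, taken from [8, Example 3.4]:
$$f(x)=\big(\|x\|^2,\ \|x\|^2+x_1+x_2,\ \|x\|^2+x_2^2-x_1-x_2\big).$$
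The origin minimizes $f_1+f_2+f_3$, and $f'(0)$ has rank $1$. There are efficient solutions of rank $2$ arbitrarily near the origin. So by Theorem 4.2, $E$ is not a manifold near $f(0)$. Theorem 3.2 still detects that $f(0)$ is proper, since deleting it cuts $E$ into two contractible pieces.

**Example 6.4.** Neither part of (H2) can be omitted. Let $f(x)=(|x|,|x-1|)$ with $S=\mathbb R$, or let $f(x)=(x,1-x)$ with $S=[0,1]$. In both cases, $E$ is a compact segment and $Eff=PrEff=[0,1]$. So the conclusions of Theorem 3.2, Corollary 4.1 and Theorem 4.3 fail.

**Example 6.5.** The closedness of $E$ cannot be omitted from Theorem 4.3(i). Let $S=\mathbb R^2$, $\sigma(t)=\sqrt{1+t^2}-1$, and
$$\alpha(u,w)=\sigma\big(\sqrt{u^2+w^2}-w\big),\qquad\beta(u,w)=\alpha(u,-w),\qquad f=(u+\alpha,\ -u,\ u+\beta).$$
The functions $\alpha$ and $\beta$ are convex. They are differentiable, at the origin because $0\le\alpha\le2(u^2+w^2)$. Upper bounds on $f_1$ and $f_2$ bound $u$, and $\alpha+\beta\ge\sigma(2|w|)$. So the sets $\{f\le z\}$ are bounded, and (H1) and (H2) hold.

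If $u\ne0$, the partial derivatives satisfy $|\alpha_u|<1$, $|\beta_u|<1$ and $\alpha_w<0<\beta_w$. Hence $f'(u,w)$ has rank $2$, and it is annihilated by the positive weights
$$\theta_1=\beta_w,\qquad\theta_3=-\alpha_w,\qquad\theta_2=\theta_1(1+\alpha_u)+\theta_3(1+\beta_u).$$
At the origin, $f'$ has rank $1$ and is annihilated by $(1,2,1)$. The points $(0,w)$ with $w\ne0$ are dominated by the origin. Therefore
$$Eff=PrEff=\{(u,w):u\ne0\}\cup\{(0,0)\}.$$
The rank is not constant on $Eff$, and $f(0,1)\in(\operatorname{cl}E)\setminus E$.

The frontier in Example 6.5 is unbounded. We have not decided whether, in the last assertion of Corollary 4.1, compactness of $E$ can be weakened to boundedness.
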